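# Renormalisation under Spectral Universality: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of El Harzli & Cuenca Grau (2025) that extends renormalisation theory to nonlinear Bayesian neural networks (BNNs) in the linear-width regime. The theorem is false as printed, so we prove a corrected version. We formulate the spectral universality assumption (SUA) as an explicit ensemble, with uniformly random eigenvectors after whitening and the eigenvalues of a linear network. For fixed depth and a normalised label norm bounded above and below, we compute its marginal likelihood up to a factor 1 + o(1). Renormalisation, with a missing scalar factor restored, therefore holds exactly when this ensemble gives the correct marginal likelihood. The proof uses one characteristic function and one change of variables. The printed theorem further identifies this condition with the reachability of all eigenvectors by the weights. We refute that identification, including by an example with a Lipschitz activation and bounded i.i.d. data.

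## 1 INTRODUCTION

A Bayesian neural network (BNN) places a prior on its weights and predicts by conditioning on the training data. When the width tends to infinity and the data are fixed, the prior over functions becomes a Gaussian process (GP), whose covariance is the NNGP kernel (Neal, 1996; Lee et al., 2018).

In the linear-width limit, the number of examples grows in proportion to the width. Li & Sompolinsky (2021) found by saddle point calculations that a linear BNN then behaves like a GP whose kernel is multiplied by a data-dependent scalar. Linear BNNs are in fact exact scale mixtures of GPs (Zavatone-Veth & Pehlevan, 2021; Bassetti et al., 2025), and Hanin & Zlokapa (2023) obtained rigorous asymptotics for them through Meijer G-functions. For nonlinear BNNs, renormalisation has been derived from a heuristic Gaussian equivalence (Pacelli et al., 2023) and from a Wishart ansatz (Baglioni et al., 2026a). Baglioni et al. (2026b) give numerical and replica evidence that it fails when a few hidden units acquire large readout weights.

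El Harzli & Cuenca Grau (2025), henceforth EC, propose an exact criterion in their Theorem 3.5, which we take as their main theorem. It combines two claims:

- **(A)** Renormalisation holds if and only if the spectral universality assumption (SUA) gives the correct marginal likelihood.
- **(B)** The SUA does so if and only if every choice of eigenvectors for the empirical kernel is reached by some weights.

Their argument rests on a limiting Mercer decomposition, integral formulas for the predictor, a limiting spectrum theorem, and the linear theory of Li & Sompolinsky.

**Our Contributions** We do not prove the printed theorem, because it is false. First, we give a precise form of the SUA and prove (A) for it, with a missing scalar factor restored. This covers every activation, fixed depth and ratio of examples to width, provided that the NNGP matrix is invertible and the normalised label norm is bounded above and below (Theorem 3.5). The proof uses none of the four ingredients above and no Meijer G-functions. The mixture representation and the limiting formula belong to the literature on linear networks; what we offer is a short derivation that controls the error. Second, for one bias-free Lipschitz hidden layer, well-conditioned inputs and normalised label norm below one, we show that the network's own eigenvalues give the same answer at exponential order (Theorem 3.6). Third, we give two counterexamples to the printed theorem and to (B) (Propositions 4.1 and 4.2).

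## 2 PRELIMINARIES

We write $|v|$ for the Euclidean norm, $\|C\|$ for the operator norm, $\mathbf 1$ for the all-ones vector, and $\gamma_C$ for the density of $\mathcal N(0,C)$. For $y\ne0$ we set $\gamma_0(y)=0$.

**Neural networks.** We consider fully-connected networks with input dimension $N_0$, a fixed number $L$ of hidden layers of width $N$, a Borel activation $\sigma$, and a scalar linear readout. All parameters are independent centred Gaussians. Weights have variance one over the fan-in, and hidden biases have variance $\beta\in\{0,1\}$. The hidden parameters are denoted by $\Theta$.

**Kernels.** The training set consists of $X\in\mathbb R^{P\times N_0}$ and $y\in\mathbb R^P\setminus\{0\}$, with $P\ge2$. If $\phi\in\mathbb R^{N\times P}$ holds the last hidden activations, the empirical kernel is $K_\Theta=\phi^T\phi/N$. We write $K$ for the NNGP kernel matrix on $X$ and assume that it is invertible. For $L=1$,
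$$K=\mathbb E\,\sigma(h)\sigma(h)^T,\qquad h\sim\mathcal N(0,\Sigma),\qquad \Sigma=XX^T/N_0+\beta\mathbf 1\mathbf 1^T .$$
We put $\alpha=P/N$ and call $r=y^TK^{-1}y/P$ the normalised label norm.

**BNNs.** Given $\Theta$, the output vector $f(X)$ has law $\mathcal N(0,K_\Theta)$. As in EC, the posterior interpolates the labels. The marginal likelihood $p(y|X)$ is a fixed version of the density of $f(X)$, or of its absolutely continuous part.

**The printed theorem.** Let $\Lambda$ be a nonnegative diagonal $M\times M$ matrix with $M\ge P$. Call $\Lambda$ *reachable* if, for every $\Phi\in\mathbb R^{P\times M}$ with orthonormal rows, some $\Theta$ satisfies $K_\Theta=\Phi\Lambda\Phi^T$. Let $u>0$ solve
$$1-u=\alpha\,(1-r/u^L).\tag{1}$$
The left side decreases in $u$ and the right side increases. Comparing them at $1$ and $r^{1/L}$ shows that there is exactly one solution, lying between these two points. EC's Theorem 3.5 asserts that $p(y|X)\sim\gamma_{u^LK}(y)$ if and only if reachability holds. Here we read their $\mathcal N(y,C)$ as $\gamma_C(y)$.

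**Standard tools.** The following results are used only in the appendices.

- *Gaussian inequalities* (Boucheron et al., 2013). For a standard Gaussian vector $g$ and a locally Lipschitz, square-integrable $F$, we have $\operatorname{Var}F(g)\le\mathbb E|\nabla F(g)|^2$ (Poincaré). If $F$ is $c$-Lipschitz, then $\mathbb E e^{s(F-\mathbb EF)}\le e^{s^2c^2/2}$ for all real $s$ (concentration).
- *Marchenko–Pastur theorem* (Bai & Zhou, 2008; Yaskov, 2016). Let $\Xi\in\mathbb R^{P\times N}$ have i.i.d. columns distributed as $\xi$, with $\mathbb E\xi\xi^T=I$, and let $P/N\to\alpha_\infty\in(0,\infty)$. Suppose that $\operatorname{Var}(\xi^TH\xi)=o(P^2)$ uniformly over symmetric $H$ with $\|H\|\le1$. Then the spectral measure of $\Xi\Xi^T/N$ converges weakly, almost surely, to the Marchenko–Pastur law $\rho$ of ratio $\alpha_\infty$, which has mean one.
- *Extreme eigenvalues* (Bai & Yin, 1993). If $X$ has i.i.d. uniform $\pm1$ entries and $P/N_0\to a\in(0,1)$, the extreme eigenvalues of $XX^T/N_0$ converge in probability to $(1\pm\sqrt a)^2$.

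## 3 BNNS UNDER THE SUA AS SCALE MIXTURES

We begin with the asymptotic regime.

**Assumption 3.1** (Linear-width regime). As $P,N\to\infty$, both $\alpha$ and $r$ stay in a compact subset of $(0,\infty)$.

### 3.1 THE UNIVERSAL ENSEMBLE

The SUA treats the eigenvectors of the kernel as uniformly random. Applied to $K_\Theta$ itself, this would make $\mathbb EK_\Theta$ a multiple of the identity. That already fails for bias-free linear networks, where $\mathbb EK_\Theta=XX^T/N_0$. We therefore whiten by $K$ first.

**Definition 3.2.** Let $\Lambda$ be a random nonnegative diagonal matrix of the same size as $K$, not almost surely zero, and let $\Phi$ be an independent Haar orthogonal matrix. The *universal ensemble* with spectrum $\Lambda$ replaces $K_\Theta$ by $K^{1/2}\Phi\Lambda\Phi^TK^{1/2}$. Its marginal likelihood is denoted by $p_\Lambda$.

Let $G=G_1\cdots G_L$, where $G_1$ is $P\times N$, the other factors are $N\times N$, and all entries are independent $\mathcal N(0,1/N)$. Let $\Lambda_{\rm lin}$ hold the eigenvalues of $GG^T$. The *SUA estimate* is $p_{\rm SUA}=p_{\Lambda_{\rm lin}}$.

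The law of $GG^T$ is invariant under orthogonal conjugation. Hence $p_{\rm SUA}$ is the marginal likelihood of a bias-free linear network on inputs $\tilde X$ with $\tilde X\tilde X^T/N_0=K$. This is the value that EC's proof assigns to their SUA integral. Definition 3.2 takes the place of that integral, which involves infinite matrices and independently sampled eigenvalues.

**Theorem 3.3.** *Let $S=\theta^T\Lambda\theta$, where $\theta$ is uniform on the unit sphere and independent of $\Lambda$. In the universal ensemble, the output has the law of $\sqrt S\,K^{1/2}g$, with $g$ an independent standard Gaussian vector. Thus*
$$p_\Lambda(y)=\mathbb E\,\gamma_{SK}(y).\tag{2}$$
*For $\Lambda_{\rm lin}$, the variable $S$ is distributed as a product of $L$ independent $\chi^2_N/N$ variables.*

*Proof.* For fixed $v$, the vector $\Phi^TK^{1/2}v$ is independent of $\Lambda$ and uniform on the sphere of squared radius $v^TKv$. The characteristic function of the output is therefore
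$$\mathbb E\exp\big(-\tfrac12v^TK^{1/2}\Phi\Lambda\Phi^TK^{1/2}v\big)=\mathbb E\exp\big(-\tfrac12S\,v^TKv\big),$$
which is that of $\sqrt S\,K^{1/2}g$. For $\Lambda_{\rm lin}$, invariance gives $S\overset d=|G_L^T\cdots G_1^Te_1|^2$. Conditionally on the earlier factors, each $G_\ell^T$ multiplies the squared norm by a $\chi^2_N/N$ variable. ∎

We always use the version (2) of the density, which is continuous away from the origin. For $\Lambda_{\rm lin}$, this is the single-output case of Proposition 1 of Bassetti et al. (2025).

### 3.2 TRAINING BNNS IN THE UNIVERSAL ENSEMBLE

The predictor statistics now reduce to one-dimensional integrals. For a test input $x^*$, let $k$ be the vector of its NNGP covariances with the training inputs, and let $k^*$ be its NNGP variance.

**Theorem 3.4.** *Suppose that the prior on the $P+1$ inputs $(X,x^*)$ is a universal ensemble, with scale variable $S$. Then the predictor has mean and variance*
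$$\langle f\rangle=k^TK^{-1}y,\qquad\langle(\delta f)^2\rangle=\bar S\,(k^*-k^TK^{-1}k),\qquad\text{where }\ \bar S=\frac{\mathbb E[S\gamma_{SK}(y)]}{\mathbb E[\gamma_{SK}(y)]}.$$

*Proof.* Apply Theorem 3.3 to the $P+1$ inputs. Given $S$ and $y$, the test output is Gaussian with mean $k^TK^{-1}y$ and variance $S(k^*-k^TK^{-1}k)$. The mean does not involve $S$, so it remains to average the variance. By Bayes' rule, the posterior of $S$ is its prior reweighted by $\gamma_{SK}(y)$. ∎

These formulas are exact at finite size, so they apply to the ensemble in the sublinear-width regime too. They replace EC's Theorem 3.4, whose mean formula cannot hold as printed. Its right side integrates the test eigenfunctions against a fixed Gaussian measure, and so does not depend on $x^*$. Yet a bias-free linear network, for which EC state that the SUA holds, predicts $\pm y_1/2$ at $x^*=\pm x_1/2$.

### 3.3 THE CORRECTED RENORMALISATION THEOREM

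We can now prove claim (A).

**Theorem 3.5.** *Under Assumption 3.1, let $u$ solve (1), and put $w=\alpha r/u^L$ and*
$$Z=\big(u^{L-1}(u+Lw)\big)^{-1/2}\exp\Big(-\frac{NL}2(u-1-\log u)\Big).$$
*Then*
$$p_{\rm SUA}(y)=(1+o(1))\,Z\,\gamma_{u^LK}(y),\tag{3}$$
*and the variance factor for $\Lambda_{\rm lin}$ is $\bar S=(1+o(1))u^L$. Consequently, for any activation,*
$$p(y|X)=(1+o(1))\,Z\,\gamma_{u^LK}(y)\quad\Longleftrightarrow\quad p(y|X)=(1+o(1))\,p_{\rm SUA}(y).$$
*The equivalence also holds with $e^{o(P)}$ in place of $1+o(1)$ on both sides.*

*Proof.* Let $\psi(t)=e^t-1-t$. The logarithm of a $\chi_N^2/N$ variable has density $c_Ne^{-N\psi(t)/2}$, where $c_N=(N/2e)^{N/2}/\Gamma(N/2)\sim\sqrt{N/4\pi}$ by Stirling's formula. Writing $T=\sum_\ell t_\ell$, Theorem 3.3 gives
$$p_{\rm SUA}(y)=\frac{c_N^L}{\sqrt{\det(2\pi K)}}\int_{\mathbb R^L}e^{-NF(t)/2}\,dt,\qquad F(t)=\sum_\ell\psi(t_\ell)+\alpha\big(T+re^{-T}\big).$$
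Substitute $t_\ell=\log u+s_\ell$ and use $e^s=1+s+\psi(s)$ in each exponential:
$$F(t)=F(\mathbf 1\log u)+u\sum_\ell\psi(s_\ell)+w\,\psi\Big(-\sum_\ell s_\ell\Big)+(u-1+\alpha-w)\sum_\ell s_\ell .$$
The last term vanishes by (1). Setting $s=x/\sqrt N$, we obtain the exact identity
$$p_{\rm SUA}(y)=\gamma_{u^LK}(y)\,e^{-NL\psi(\log u)/2}\,J,$$
$$J=\Big(\frac{c_N}{\sqrt N}\Big)^L\int_{\mathbb R^L}\exp\Big[-\frac{Nu}2\sum_\ell\psi\Big(\frac{x_\ell}{\sqrt N}\Big)-\frac{Nw}2\,\psi\Big(-\frac{\mathbf 1^Tx}{\sqrt N}\Big)\Big]dx .$$

By Assumption 3.1, $u$ and $w$ stay in a compact subset of $(0,\infty)$, so it suffices to work along subsequences on which they converge. We have $N\psi(z/\sqrt N)\to z^2/2$ for each real $z$. Moreover $\psi(t)\ge\frac13\min(t^2,|t|)$, by Taylor's formula for $t\ge-1$ and by convexity for $t\le-1$. The integrand is therefore at most $\prod_\ell e^{-c\min(x_\ell^2,|x_\ell|)}$ for a fixed $c>0$. Dominated convergence yields
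$$J=(4\pi)^{-L/2}\int e^{-\frac14x^T(uI+w\mathbf 1\mathbf 1^T)x}dx+o(1)=\big(u^{L-1}(u+Lw)\big)^{-1/2}+o(1).$$
This proves (3), and both equivalences follow at once.

To compute $\bar S$, insert $S=u^Le^{\mathbf 1^Tx/\sqrt N}$ in the integral. The new exponential tends to one and, for large $N$, is at most $\prod_\ell e^{c|x_\ell|/2}$. Dominated convergence applies again and gives $\bar S/u^L\to1$. ∎

The factor $Z$ is absent from EC's statement and cannot be dropped. A bias-free linear network has $p(y|X)=p_{\rm SUA}(y)$, and $Z$ is exponentially small whenever $r$ stays away from one.

### 3.4 APPLICATION TO THE SPECTRUM OF A NONLINEAR NETWORK

The SUA estimate randomises the eigenvectors and also borrows the eigenvalues of a linear network. In the following setting, the second replacement has no effect at exponential order.

**Theorem 3.6.** *Let $L=1$ and $\beta=0$, and let $\sigma$ be a fixed Lipschitz function. Suppose that $\|\Sigma\|$ and $\|K^{-1}\|$ are bounded, that $\alpha\to\alpha_\infty\in(0,\infty)$, and that $r\to r_\infty\in(0,1)$. If $\Lambda_\Theta$ holds the eigenvalues of $K^{-1/2}K_\Theta K^{-1/2}$, then*
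$$p_{\Lambda_\Theta}(y)=e^{o(P)}p_{\rm SUA}(y)=e^{o(P)}Z\,\gamma_{uK}(y).$$

The proof is in Appendix A. For these networks, renormalisation holds at exponential order exactly when randomising the whitened eigenvectors leaves the marginal likelihood unchanged at that order. ReLU is covered whenever the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$. Indeed, splitting ReLU into its odd and even parts gives $K\succeq\Sigma/4$.

## 4 COUNTEREXAMPLES

Reachability records which kernels are possible, whereas the marginal likelihood depends on how probable they are. Our first example separates the two.

**Proposition 4.1.** *Let $2\le P\le N$ and $\operatorname{rank}X=P$. For every depth, with or without biases, there is a Borel activation $\tilde\sigma$ with the same output law and the same NNGP kernel as ReLU, for which every $\Lambda$ is reachable. For ReLU, no $\Lambda$ with two distinct diagonal entries is reachable.*

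*Proof.* Let $\tilde\sigma$ agree with ReLU outside a null Cantor set in $[1,2]$, and let it be a Borel surjection from that set onto $\mathbb R$. Given the previous layer, each pre-activation is a centred Gaussian, possibly identically zero, and so avoids the Cantor set almost surely. The same holds in the NNGP recursion. Hence the output laws agree, and so do the kernels.

If the $P$ inputs to a layer are linearly independent, its weights can produce any matrix of pre-activations. With $\tilde\sigma$, they can therefore produce any matrix of activations. Choosing activations of rank $P$ in the intermediate layers, we reach every $\phi\in\mathbb R^{N\times P}$, and so every positive semi-definite $K_\Theta$.

With ReLU, all entries of $K_\Theta$ are nonnegative. If $\lambda_i>\lambda_j$, take $(e_i+e_j)/\sqrt2$ and $(e_j-e_i)/\sqrt2$ as the first two rows of $\Phi$. Then $(\Phi\Lambda\Phi^T)_{12}=(\lambda_j-\lambda_i)/2<0$. ∎

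The printed equivalence thus fails for one of these two networks, whatever precision its symbol $\sim$ denotes and whether or not $Z$ is included.

Requiring a Lipschitz activation does not repair it. In the next example a single hidden unit fits the labels. This is the condensation mechanism studied by Baglioni et al. (2026b), for which we prove a bound in one explicit case.

**Proposition 4.2.** *Let $L=1$, $N=N_0=16P$ and $\beta\in\{0,1\}$. Fix a sufficiently large constant $B$, and let*
$$\sigma(t)=t\min(1+|t|,B).$$
*Draw the inputs uniformly from $\{\pm1\}^{N_0}$. Let $y_i=B\epsilon_i+\zeta_i$, where $\epsilon_i$ is Bernoulli with mean $1/B$, $\zeta_i$ is uniform on $[0,1]$, and all variables are independent. With probability tending to one, every $\Lambda$ is reachable and*
$$p(y|X)\ \ge\ e^{P}\,\sup_{s>0}\gamma_{sK}(y).$$

The proof is in Appendix B. The activation is a fixed bi-Lipschitz function, and the data are bounded and i.i.d. By (2), the supremum dominates every $p_\Lambda(y)$. Thus, despite reachability, every scalar renormalisation of $K$ and every universal ensemble underestimates the marginal likelihood exponentially.

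## 5 CONCLUSION

Uniformly random whitened eigenvectors make the prior a scale mixture of GPs. With the eigenvalues of a linear network, the renormalisation equation is the condition that a linear term in the exponent cancels. This gives a short proof of the corrected equivalence between renormalisation and the SUA. Reachability is not equivalent to either, and it is insufficient even for Lipschitz activations. We have not determined whether it is necessary for continuous activations, nor for which labels the SUA is correct in a given nonlinear network.

## A PROOF OF THEOREM 3.6

We use the classical tilting argument of large deviation theory. Related rank-one spherical integrals are computed by Guionnet & Maïda (2005).

**The Laplace transform.** Write $A=K^{-1/2}K_\Theta K^{-1/2}=\Xi\Xi^T/N$. The columns of $\Xi$ are independent copies of $\xi=K^{-1/2}\sigma(\Sigma^{1/2}g)$. This vector satisfies $\mathbb E\xi\xi^T=I$ and is $c$-Lipschitz in $g$, with $c$ independent of $P$. For symmetric $H$ with $\|H\|\le1$, the Poincaré inequality gives $\operatorname{Var}(\xi^TH\xi)\le4c^2P$. The Marchenko–Pastur theorem therefore applies to $A$.

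For $t>0$, let $D_t=\log\det(I+tA)$. Since $\mathbb E\operatorname{tr}A=P$ and $\log(1+t\lambda)=o(\lambda)$ at infinity, truncation gives
$$\frac1P\,\mathbb ED_t\to m(t):=\int\log(1+t\lambda)\,d\rho(\lambda).$$
The gradient of $D_t$ in $\Xi$ is $(2t/N)(I+tA)^{-1}\Xi$. Its squared Frobenius norm is
$$\frac{4t}N\sum_i\frac{t\lambda_i}{(1+t\lambda_i)^2}\le t\alpha,$$
where the $\lambda_i$ are the eigenvalues of $A$. Jensen's inequality and Gaussian concentration give $1\le\mathbb Ee^{-(D_t-\mathbb ED_t)/2}\le e^{c^2t\alpha/8}$.

Now let $f$ be the output of the universal ensemble, and compute $\mathbb Ee^{-tf^TK^{-1}f/2}$ in both representations of Theorem 3.3. This yields
$$\mathcal L(t):=\mathbb E(1+tS)^{-P/2}=\mathbb Ee^{-D_t/2}=e^{-Pm(t)/2+o(P)}.$$

**Tilting.** The derivative $m'(t)=\int\lambda(1+t\lambda)^{-1}d\rho$ decreases continuously from $1$ to $0$. Fix $t>0$ with $m'(t)=r_\infty$. Let $Q$ be the law of $S$ reweighted by $(1+tS)^{-P/2}/\mathcal L(t)$, and put $Y=S/(1+tS)$. For $|\delta|<t$,
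$$\mathbb E_Q(1+\delta Y)^{-P/2}=\mathcal L(t+\delta)/\mathcal L(t).$$
Fix $0<\varepsilon<r_\infty$. For small $\delta>0$, Markov's inequality gives
$$\limsup_P\frac2P\log Q(Y\le r_\infty-\varepsilon)\le\log\big(1+\delta(r_\infty-\varepsilon)\big)-m(t+\delta)+m(t)=-\delta\varepsilon+o(\delta)<0.$$
A small $\delta<0$ bounds $Q(Y\ge r_\infty+\varepsilon)$ in the same way. Thus $Y\to r_\infty$ in $Q$-probability.

**The marginal likelihood.** Since $1/S=1/Y-t$, equation (2) becomes
$$\sqrt{\det(2\pi K)}\;p_{\Lambda_\Theta}(y)=\mathcal L(t)\,e^{Prt/2}\;\mathbb E_Q\big[(Y^{-1}e^{-r/Y})^{P/2}\big],$$
where the integrand is zero at $Y=0$. The function $Y^{-1}e^{-r/Y}$ attains its maximum $1/(er)$ at $Y=r$. This bounds the expectation from above, and the concentration of $Y$ gives a matching lower bound at exponential order. Hence
$$\frac2P\log\Big(\sqrt{\det(2\pi K)}\;p_{\Lambda_\Theta}(y)\Big)\to-m(t)+r_\infty t-\log(er_\infty).$$
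The limit depends only on $\alpha_\infty$ and $r_\infty$. Taking $\xi=g$ in the same argument gives the same limit for $p_{\rm SUA}$. Equation (3) completes the proof. ∎

## B PROOF OF PROPOSITION 4.2

We make no attempt to optimise constants. Let $B\ge2$, and let $v=y-\bar y\mathbf 1$, where $\bar y$ is the average label. By the theorem of Bai & Yin and the law of large numbers, with probability tending to one,
$$\tfrac12I\preceq XX^T/N_0\preceq2I,\qquad\|y\|_1\le2P,\qquad|y|^2\le3BP,\qquad|v|^2\ge BP/2.$$
We work on this event. The activation is an increasing bi-Lipschitz bijection of $\mathbb R$, and
$$|t|\le|\sigma(t)|\le|t|+t^2,\qquad1\le\sigma'(t)\le1+2|t|\ \text{ a.e.},\qquad t^2\le|\sigma(t)|+\sigma(t)^2/B^2.\tag{4}$$
Since $\sigma$ is onto and $X$ has rank $P$, every $\Lambda$ is reachable, as in Proposition 4.1. Each coordinate of $h\sim\mathcal N(0,\Sigma)$ has variance $1+\beta\le2$. Hence $\mathbb E\sigma(h_i)^2\le28$ and $\mathbb E\sigma'(h_i)^2\le18$.

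**Upper bound for every renormalised kernel.** Let $\kappa=\mathbb E[h_1\sigma(h_1)]/\mathbb Eh_1^2$, so that $\kappa\ge1$ by (4). Gaussian conditioning gives $\mathbb E[\sigma(h)h^T]=\kappa\Sigma$. Thus $\sigma(h)-\kappa h$ is uncorrelated with $h$, and $K\succeq\kappa^2\Sigma\succeq\frac12I$.

Given the bias, the variables $\sigma(h_i)$ have equal means, so $v^T\sigma(h)$ is conditionally centred. The Poincaré inequality, applied conditionally and then averaged over the bias, gives
$$v^TKv\le2\sum_iv_i^2\,\mathbb E\sigma'(h_i)^2\le36|v|^2.$$
Since $v^Ty=|v|^2$, Cauchy–Schwarz yields $Pr\ge(v^Ty)^2/(v^TKv)\ge BP/72$. The function $s\mapsto\gamma_{sK}(y)$ is maximal at $s=r$, so
$$\sup_{s>0}\gamma_{sK}(y)=(2\pi er)^{-P/2}(\det K)^{-1/2}\le(B/9)^{-P/2}.\tag{5}$$

**Lower bound for the network.** Separate the first hidden unit by writing $f(X)=a\sigma(h)+\eta$. Here $a\sim\mathcal N(0,1/N)$, $h$ and $\eta$ are independent, $\eta$ is centred, and $\mathbb E\eta_i^2\le28$. Given $a\ne0$, the vector $a\sigma(h)$ has density
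$$q_a(z)=\frac{\gamma_\Sigma(\tau)}{\prod_i|a|\,\sigma'(\tau_i)},\qquad\tau_i=\sigma^{-1}(z_i/a),$$
with one-sided derivatives at the corners of $\sigma$. Therefore $p(y|X)=\mathbb E\,q_a(y-\eta)$ for almost every $y$. The labels have a density given $X$, so this identity holds almost surely.

Let $1\le a\le2$. We have $\Sigma^{-1}\preceq2I$, and $\det\Sigma\le2^P$ by Hadamard's inequality. Also $\log\sigma'(t)\le2|t|\le1+t^2$. Together with (4), these bounds give
$$-\log q_a(z)\le3P+2|\tau|^2\le3P+2\|z\|_1+2|z|^2/B^2.$$
For $z=y-\eta$, we have $\mathbb E\|z\|_1\le8P$ and $\mathbb E|z|^2\le(3B+28)P\le9B^2P$. Jensen's inequality now gives $\mathbb E_\eta\,q_a(y-\eta)\ge e^{-37P}$.

Finally, $\mathbb P(1\le a\le2)\ge e^{-2N}=e^{-32P}$, so $p(y|X)\ge e^{-69P}$. This bound does not depend on $B$. Comparing it with (5) proves the proposition for every fixed $B\ge9e^{140}$. ∎
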